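\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
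\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Generic Existence and Uniqueness of Nash Equilibria in\\
Linear-Quadratic McKean-Vlasov Games\\ with Bounded Measurable Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic McKean-Vlasov games in open-loop form on a finite horizon. The matrix coefficients are deterministic, bounded and measurable, the volatility may be controlled, and each cost satisfies the usual positivity conditions. Miller and Pham constructed a Nash equilibrium assuming that a system of nonsymmetric Riccati equations has a global solution. We prove that, for every horizon, dimension and number of players, there is a set of coefficients, open and dense for the uniform norm, on which the game has exactly one equilibrium for all square-integrable affine data. No monotonicity or smallness is required, and the equilibrium is given by a formula. The set contains every game satisfying the Riccati hypothesis, which is itself not generic. Examples show that equilibria may fail to exist, and that density may fail among games with additive noise and among games with continuous coefficients.
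\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{General introduction and motivation}

When a planner directs a large population of similar agents, the limiting control problem involves the law of the state in both the dynamics and the cost; see \cite{CD}. When several such populations compete, their planners play a McKean-Vlasov differential game. Linear-quadratic models are the main class in which one can hope to compute an equilibrium. Yet convexity, which settles the problem of a single planner, does not guarantee an open-loop Nash equilibrium even in this class.

Miller and Pham \cite[Theorem 2.3]{MP} obtained an equilibrium in a general multi-dimensional model, provided that two nonsymmetric Riccati equations can be solved on the whole time interval. They left this solvability open. Without mean-field terms, the link between open-loop equilibria, forward-backward equations and nonsymmetric Riccati equations is studied by Sun and Yong \cite{SY}. On an arbitrary horizon, games and their forward-backward systems have been solved under additional structure, such as monotonicity \cite{Ham,CDH,TY} or uniform convexity-concavity in the zero-sum case \cite{SWW}. A game without equilibrium is given in \cite{CDH}, and approximate equilibria are obtained from an approximate potential in \cite{HS}.

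For deterministic games, unique solvability reduces to the invertibility of one matrix, and it can survive an explosion of the Riccati solution \cite{Eis,Eng}. Noise changes this. It restarts the game at every instant, so that an explosion at an intermediate time can destroy the equilibrium, and such an explosion is stable under small changes of the drift and of the costs. One might therefore expect an open set of games without equilibrium.

Our main contribution is to show that the class of \cite{MP} contains no such set. Fix any finite horizon, any dimensions and any number of players. Among bounded measurable deterministic coefficients satisfying the standing assumptions of \cite{MP}, \emph{there is an open and dense set, for the uniform norm, on which the game has a unique Nash equilibrium for all affine data} (Theorem \ref{thm:main}). This set contains all the games covered by the theorem of \cite{MP}, whose hypothesis can fail on an open set. The mechanism is that a small control-dependent volatility has an effect of order one once the Riccati solution is large. By switching it in time we keep the equation away from its singularities. In general one cannot dispense with the multiplicative noise, nor with the discontinuities in time (Proposition \ref{prop:limits}). We know of no earlier density result for these games. The generic uniqueness theorem of Wang \cite{Wang} concerns a different problem, a two-player game in weak formulation in which the bounded terminal payoff varies.

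Several of our tools are borrowed. The verification lemma is the usual decoupling of a linear forward-backward system \cite{Yong}, written in homogeneous coordinates, and we claim no novelty for it. Viewing a Riccati equation on a Grassmannian is classical \cite{Shay}, and changes of variables mixing the forward and backward components appear in \cite{Peng,LWZ}. The rescaling of Step 1 adapts the isotropic position of Barthe \cite{Bar} and Forster \cite{For}. Step 2 uses Rado's theorem and a rank argument in the spirit of Flanders \cite{Fla}. Step 4 uses sampled feedback as in \cite{CLSS}.

The remainder of Section \ref{sec:intro} describes the model. Section \ref{sec:main} gives the verification lemma and then proves the main theorem step by step. Section \ref{sec:ext} allows several Brownian motions, and Section \ref{sec:ex} contains the examples. Common noise and the infinite horizon are not treated.

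\subsection{Problem formulation}

Fix $T>0$. Let $W$ be a real Brownian motion, and let $\mathbb F$ be the augmented filtration generated by $W$ and by an independent, possibly trivial, $\sigma$-field $\mathcal F_0$. We write $L^2_{\mathbb F}$ for the square-integrable progressively measurable processes on $[0,T]$. For a random vector $U$ we set $\bar U=\E[U]$ and $\check U=U-\bar U$.

Player $i\in\{1,\dots,n\}$ chooses $\alpha_i\in L^2_{\mathbb F}$ with values in $\R^{d_i}$, $d_i\ge1$. The profile $\alpha=(\alpha_1,\dots,\alpha_n)$ has values in $\R^k$, where $k=\sum_i d_i$. The state has values in $\R^d$, starts from $X_0$, and solves
\begin{equation}\label{eq:state}
dX=(\beta+A\check X+\hat A\bar X+B\check\alpha+\hat B\bar\alpha)\,dt
+(\gamma+C\check X+\hat C\bar X+D\check\alpha+\hat D\bar\alpha)\,dW .
\end{equation}
The cost of player $i$ is
\begin{equation}\label{eq:cost}
\begin{split}
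J^i(\alpha)=\E\Big[\int_0^T\big(&\check X\T Q^i\check X+2\check\alpha\T I^i\check X+\check\alpha\T N^i\check\alpha
+\bar X\T\hat Q^i\bar X+2\bar\alpha\T\hat I^i\bar X+\bar\alpha\T\hat N^i\bar\alpha\\
&+2L_x^i\cdot X+2L^i\cdot\alpha\big)\,dt
+\check X_T\T P^i\check X_T+\bar X_T\T\hat P^i\bar X_T+2r^i\cdot X_T\Big].
\end{split}
\end{equation}
A profile $\alpha$ is a \emph{Nash equilibrium} if, for every $i$, the control $\alpha_i$ minimizes $J^i$ over $L^2_{\mathbb F}$ when the other controls are kept fixed.

This is the model of \cite{MP} in block notation. The discount factor is absorbed in the costs, a hat denotes the sum of a coefficient and of its mean-field counterpart, and the cross terms between controls are the off-diagonal blocks of $N^i$ and $\hat N^i$.

\subsection{Notations and assumptions}

Lower indices refer to the decomposition of $\R^k$ by players. Thus $B=(B_1,\dots,B_n)$, $D=(D_1,\dots,D_n)$, $I^i_j$ is the $j$th block row of $I^i$, and $N^i_{jl}$ is a block of $N^i$. We denote by $N$ the $k\times k$ matrix whose $i$th block row is that of $N^i$, and define $\hat N$ likewise. For a set $\cJ$ of players, $d_{\cJ}=\sum_{i\in\cJ}d_i$.

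The \emph{data} are $X_0\in L^2(\mathcal F_0)$, $r^i\in L^2(\mathcal F_T)$ and $\beta,\gamma,L^i_x,L^i\in L^2_{\mathbb F}$. The matrices in \eqref{eq:state}--\eqref{eq:cost} are the \emph{coefficients}, and a choice of coefficients is called a \emph{game}. We keep the standing assumptions of \cite{MP}.

\medskip
\noindent\textbf{(H1)} The coefficients are deterministic, bounded and measurable in time. The matrices $Q^i,N^i,P^i$ and $\hat Q^i,\hat N^i,\hat P^i$ are symmetric.

\smallskip
\noindent\textbf{(H2)} There is $c>0$ such that, for all $i$ and $t$,
\[
N^i_{ii}\ge c\,\Id,\qquad P^i\ge0,\qquad Q^i\ge (I^i_i)\T(N^i_{ii})^{-1}I^i_i,
\]
and the same holds with hats. Moreover $\hat Q^i\ge Q^i$ and $\hat N^i_{jj}\ge N^i_{jj}\ge0$ for all $j$.
\medskip

Let $\cG$ be the set of games satisfying (H1)--(H2), with the distance given by the uniform norm on $[0,T]$.

Vectors of $\R^{(n+1)d}$ are written $(x,y)=(x,y_1,\dots,y_n)$, and $\Gr$ is the compact manifold of $d$-dimensional subspaces of this space. A \emph{frame} of $\Lambda\in\Gr$ is a family $(\sX,\sY_1,\dots,\sY_n)$ of $d\times d$ matrices such that $\Lambda=\{(\sX u,\sY_1u,\dots,\sY_nu):u\in\R^d\}$. We call $\Lambda$ a \emph{graph} if $\sX$ is invertible. In that case $\Lambda=\gr\Pi:=\{(x,\Pi^1x,\dots,\Pi^nx)\}$ for some $\Pi$. Tangent vectors at $\Lambda$ are identified with linear maps from $\Lambda$ to $\R^{(n+1)d}/\Lambda$.

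\section{Steering the Riccati equation to obtain a Nash equilibrium}\label{sec:main}

\subsection{A verification lemma}

For $(x,y)\in\R^{(n+1)d}$ and $(a,z)\in\R^k\times\R^{nd}$, define
\begin{equation}\label{eq:blocks}
\begin{aligned}
\bA(x,y)&=\big(Ax,\,(-A\T y_i-Q^ix)_i\big), &
\bB(a,z)&=\big(Ba,\,(-C\T z_i-(I^i)\T a)_i\big),\\
\bC(x,y)&=(Cx,0), & \bD(a,z)&=(Da,z),\\
\bE(x,y)&=(B_i\T y_i+I^i_ix)_i, & \bF(a,z)&=(D_i\T z_i+(Na)_i)_i ,
\end{aligned}
\end{equation}
and define $\hat\bA,\dots,\hat\bF$ in the same way from the coefficients with hats. Set $\mathsf b=(\beta,(-L^i_x)_i)$, $\mathsf g=(\gamma,0)$ and $\mathsf l=(L^i_i)_i$. With $V=(X,Y)$ and $\zeta=(\alpha,Z)$, consider
\begin{align}
dV&=(\bA\check V+\bB\check\zeta+\hat\bA\bar V+\hat\bB\bar\zeta+\mathsf b)\,dt
+(\bC\check V+\bD\check\zeta+\hat\bC\bar V+\hat\bD\bar\zeta+\mathsf g)\,dW,\label{eq:V}\\
Y^i_T&=P^i\check X_T+\hat P^i\bar X_T+r^i,\label{eq:term}\\
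0&=\bE\check V+\bF\check\zeta+\hat\bE\bar V+\hat\bF\bar\zeta+\mathsf l .\label{eq:foc}
\end{align}
Given $\alpha$, equations \eqref{eq:V}--\eqref{eq:term} consist of the state equation and of one adjoint equation for each player. They have a unique solution, since a mean-field BSDE with Lipschitz driver and square-integrable data is uniquely solvable \cite{BLP}. Apply It\^o's formula to the product of $Y^i$ and the variation of the state. It shows that the gradient of $J^i$ in $\alpha_i$ is twice the $i$th block of the right-hand side of \eqref{eq:foc}. By (H2), $J^i$ is convex in $\alpha_i$. Hence $\alpha$ is a Nash equilibrium if and only if \eqref{eq:foc} holds.

For $\Lambda\in\Gr$, let $\Theta$ be an $nd\times(n+1)d$ matrix with kernel $\Lambda$. Unless stated otherwise its rows are orthonormal. Put
\[
\bM=\begin{pmatrix}\Theta\bD\\ \bF\end{pmatrix},\quad
K=-\bM^{-1}\begin{pmatrix}\Theta\bC\\ \bE\end{pmatrix},\qquad
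\hat\bM=\begin{pmatrix}\Theta\hat\bD\\ \hat\bF\end{pmatrix},\quad
\hat K=-\hat\bM^{-1}\begin{pmatrix}\Theta\hat\bC\\ \hat\bE\end{pmatrix}.
\]
The matrices $\bM$ and $\hat\bM$ are square. When they are invertible, $K$ and $\hat K$ depend on $\Theta$ only through $\Lambda$. Our Riccati equation is
\begin{equation}\label{eq:ric}
\dot\Lambda_t=\big(\bA_t+\bB_tK_t(\Lambda_t)\big)\big|_{\Lambda_t}\mod\Lambda_t .
\end{equation}
It says that $\Lambda_t$ is carried by the linear flow $\dot v=(\bA_t+\bB_tK_t(\Lambda_t))v$. A Lipschitz solution is called \emph{regular} if $\bM_t^{-1}$ is bounded along it.

\begin{defi}\label{def:O}
We denote by $\cO$ the set of games in $\cG$ such that:
\begin{itemize}
\item[(R1)] equation \eqref{eq:ric} has a regular solution on $[0,T]$ with $\Lambda_T=\gr P$;
\item[(R2)] $\hat\bM_t^{-1}$ exists and is bounded along this solution;
\item[(R3)] $\Lambda_0$ and $\hat\Lambda_0$ are graphs, where $\hat\Lambda_t$ is carried by the flow $\dot v=(\hat\bA_t+\hat\bB_t\hat K_t(\Lambda_t))v$ and $\hat\Lambda_T=\gr\hat P$.
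\end{itemize}
\end{defi}

\begin{remark}\label{rem:MP}
If $\Lambda=\gr\Pi$, then $\bM$ is invertible exactly when $\cN=N+(D_i\T\Pi^iD)_i$ is, and \eqref{eq:ric} becomes
\begin{equation}\label{eq:Pi}
\begin{split}
-\dot\Pi^i={}&Q^i+A\T\Pi^i+\Pi^iA+C\T\Pi^iC\\
&-\big(\Pi^iB+C\T\Pi^iD+(I^i)\T\big)\,\cN^{-1}\big(B_j\T\Pi^j+D_j\T\Pi^jC+I^j_j\big)_j .
\end{split}
\end{equation}
In \cite{MP}, $\Pi^i$ is split into the solution of the symmetric Riccati equation of player $i$ and a remainder $\pi^i$. The matrix whose graph is $\hat\Lambda_t$ is split in the same way, with remainder $\hat\pi^i$. The hypothesis of \cite{MP} is that $(\pi,\hat\pi)$ is well defined on $[0,T]$; we understand that the inverses appearing in these equations are bounded. In our notation it reads:
\begin{itemize}
\item[(MP)] (R1) and (R2) hold, and $\Lambda_t$, $\hat\Lambda_t$ are graphs for \emph{every} $t\in[0,T]$.
\end{itemize}
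In particular, a game satisfying (MP) belongs to $\cO$.
\end{remark}

\begin{lemma}[Verification]\label{lem:verif}
Consider a game in $\cO$ and arbitrary data. Represent $\Lambda_t$ as the kernel of the solution of $\dot\Theta=-\Theta(\bA+\bB K)$, $\Theta_T=(-P,\Id)$. Let $(\eta,\phi)$ solve the linear mean-field BSDE
\begin{equation}\label{eq:eta}
d\eta=\Theta(\bB\chi+\check{\mathsf b})\,dt+\phi\,dW,\qquad \eta_T=\check r,\qquad
\chi:=\bM^{-1}\begin{pmatrix}\check\phi-\Theta\check{\mathsf g}\\-\check{\mathsf l}\end{pmatrix}.
\end{equation}
Then there is exactly one Nash equilibrium. It is the first component of $\zeta$, where
\begin{equation}\label{eq:fb}
\check\zeta=K\check V+\chi,\qquad
\bar\zeta=\hat K\bar V+\hat\bM^{-1}\begin{pmatrix}\bar\phi-\Theta\bar{\mathsf g}\\-\bar{\mathsf l}\end{pmatrix},
\end{equation}
and $V$ solves \eqref{eq:V} with the given $X_0$, $\Theta_0\check V_0=\eta_0$ and $\bar Y_T=\hat P\bar X_T+\bar r$. The equilibrium is a bounded linear function of the data.
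\end{lemma}

\begin{proof}
The path $\Theta$ is continuous and has full rank, so $\bM^{-1}$ and $\hat\bM^{-1}$ remain bounded with this choice.

Let $(V,\zeta)$ solve \eqref{eq:V}--\eqref{eq:foc}. Put $\eta=\Theta\check V$ and
\begin{equation}\label{eq:phi}
\phi=\Theta(\bC\check V+\bD\check\zeta+\hat\bC\bar V+\hat\bD\bar\zeta+\mathsf g).
\end{equation}
Separating means and centered parts shows that \eqref{eq:foc} and \eqref{eq:phi} together are equivalent to \eqref{eq:fb}. It\^o's formula then gives \eqref{eq:eta}, which determines $(\eta,\phi)$. Next, $\bar V$ solves an affine ODE with linear part $\hat\bA+\hat\bB\hat K$. The solutions that meet the terminal condition have initial values filling a translate of $\hat\Lambda_0$. By (R3), exactly one of them has the prescribed $\bar X_0$. Also by (R3), $\check X_0$ and $\Theta_0\check V_0=\eta_0$ determine $\check V_0$. Finally $\check V$ solves a linear SDE with bounded coefficients. This proves uniqueness.

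Conversely, construct $(\eta,\phi)$, $\bar V$ and $\check V$ in this order, and define $\zeta$ by \eqref{eq:fb}. The processes $\chi$ and $\eta$ are centered, hence so are $\check V$ and $\check\zeta$. Thus \eqref{eq:V}, \eqref{eq:foc} and \eqref{eq:phi} hold. The processes $\Theta\check V$ and $\eta$ have the same initial value and the same differential. Hence $\Theta_T\check V_T=\check r$, which completes \eqref{eq:term}. Each operation in the construction is linear and bounded.
\end{proof}

\subsection{The method and the solution}

It remains to show that $\cO$ is open and dense. The difficult condition is (R1). The matrix $\bM$ involves only the coefficients $\theta=(D,N)$. We regard a small perturbation of $\theta$ as a control acting on \eqref{eq:ric}, and use it to keep $\bM$ invertible. However, there may be subspaces at which $\bM$ is singular for every $\theta$, and we must not run into them. We proceed as follows.

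\begin{itemize}
\item[] \textbf{Step 1.} We multiply the costs by weights which bring the problem into a fixed compact set.
\item[] \textbf{Step 2.} We describe the points of this set at which $\bM$ is singular for every $\theta$.
\item[] \textbf{Step 3.} We show that, near such points, the unbounded part of the Riccati field cannot cause a fast exit.
\item[] \textbf{Step 4.} We continue the solution by time steps of fixed length, which gives (R1).
\item[] \textbf{Step 5.} We obtain (R2) and (R3) by further small perturbations.
\item[] \textbf{Step 6.} We check that the three conditions are stable.
\end{itemize}

\subsubsection{Step 1: balance the costs}

Multiplying $J^i$ by $\eps_i>0$ multiplies $Q^i,I^i,N^i,Y^i,Z^i$ by $\eps_i$. This is a linear change of variables. Hence $\Lambda_t$ is a regular solution of \eqref{eq:ric} if and only if
\[
\eps\Lambda_t:=\{(x,\eps_1y_1,\dots,\eps_ny_n):(x,y)\in\Lambda_t\}
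\]
is a regular solution for the weighted coefficients.

The weighted coefficients make sense for every $\eps\in\R^n$. Let $\cT$ be the vector space of pairs $\theta=(D,N)$ in which $N$ has symmetric diagonal blocks. For $\xi=(\Lambda,\eps)\in\Gr\times\R^n$ and $\theta\in\cT$, the weighted matrix $\bM$ is
\begin{equation}\label{eq:M}
\bM(\xi,\theta)(a,z)=\Big(\Theta(Da,z),\ \big(D_i\T z_i+\eps_i(Na)_i\big)_i\Big).
\end{equation}
Set $f(\xi,\theta)=\det\bM(\xi,\theta)$. This is a polynomial in $\theta$ of degree at most $nd+k$. It is defined up to sign, and is smooth in $\xi$ for a smooth local choice of $\Theta$. Let $\mu(\xi)$ be the Euclidean norm of its vector of coefficients. Then $\mu$ is continuous, and $\mu(\xi)=0$ means that $\bM(\xi,\theta)$ is singular for every $\theta$.

Let $\mathsf p_\Lambda$ and $\mathsf p_i$ be the orthogonal projections on $\Lambda$ and on the block $y_i$. Put $\ell_i(\Lambda)=\tr(\mathsf p_\Lambda\mathsf p_i)$ and $d_i^+=d_i+\frac1{2n}$. The set of \emph{balanced} pairs
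\[
\cK=\big\{(\Lambda,\eps)\in\Gr\times[0,1]^n:\ \ell_i(\Lambda)\le d_i^+
\text{ and }(1-\eps_i)(d_i^+-\ell_i(\Lambda))=0\text{ for all }i\big\}
\]
is compact. We write $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:balance}
If $\mu(\Lambda,\mathbf 1)>0$, there is $\eps\in(0,1]^n$ such that $(\eps\Lambda,\eps)\in\cK$.
\end{lemma}

\begin{proof}
Take a frame of $\Lambda$, and $\theta$ such that $\bM((\Lambda,\mathbf1),\theta)$ is invertible. If $\sX u=0$ and $D_i\T\sY_iu=0$ for all $i$, then $(0,(\sY_iu)_i)\in\ker\bM$, so $u=0$. The matrix obtained by stacking $\sX,D_1\T\sY_1,\dots,D_n\T\sY_n$ therefore has a nonzero $d\times d$ minor. This minor uses at most $d_i$ rows of the block $D_i\T\sY_i$. By the Cauchy-Binet formula, there are $c,c'>0$ such that on $(0,1]^n$
\[
\Delta(\eps):=\det\Big(\sX\T\sX+\sum_i\eps_i^2\sY_i\T\sY_i\Big)
\ge c\det\Big(\sX\T\sX+\sum_i\eps_i^2\sY_i\T D_iD_i\T\sY_i\Big)\ge c'\prod_i\eps_i^{2d_i}.
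\]
Hence $\Phi(\eps)=\sum_id_i^+\log\eps_i-\frac12\log\Delta(\eps)$ tends to $-\infty$ when $\min_i\eps_i\to0$, and attains its maximum on $(0,1]^n$. Differentiating gives $\eps_i\partial_i\Phi=d_i^+-\ell_i(\eps\Lambda)$. At the maximum this number is nonnegative, and it is zero if $\eps_i<1$.
\end{proof}

\subsubsection{Step 2: identify the obstructions}

We need two facts from linear algebra. The first is Rado's theorem in its defect form \cite{Rado,Per}. Given subspaces $E_1,\dots,E_q$ of a finite-dimensional space, one can choose $e_j\in E_j$ spanning a space of dimension at least $m$ if and only if
\[
\dim\sum_{j\in S}E_j+q-|S|\ge m\qquad\text{for all }S\subset\{1,\dots,q\}.
\]
The second concerns a smooth family of matrices $M$, at a point where its rank is maximal. For every directional derivative $\dot M$ at that point,
\begin{equation}\label{eq:rank}
w\T M=0,\quad Mv=0\quad\Longrightarrow\quad w\T\dot Mv=0 .
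\end{equation}
Indeed, the rank is locally constant, so $v$ extends to a smooth section of the kernel, and it suffices to differentiate $Mv=0$.

\begin{lemma}\label{lem:rado}
Let $(\Lambda,\eps)\in\cK$ and $\cJ_0=\{i:\eps_i=0\}$. For $D$ outside a proper algebraic subset of $\R^{d\times k}$:
\begin{itemize}
\item[(i)] if $(0,z)\in\Lambda$ and $D_i\T z_i=0$ for all $i$, then $z=0$;
\item[(ii)] the map $(x,z)\mapsto(D_i\T z_i)_{i\in\cJ_0}$ from $\Lambda$ to $\R^{d_{\cJ_0}}$ is onto.
\end{itemize}
\end{lemma}

\begin{proof}
Both are maximal rank conditions, so it is enough to satisfy each of them for one $D$. A column of $D_i$ selects one element in the space of linear forms $z\mapsto e\cdot z_i$, $e\in\R^d$. We apply Rado's theorem with this space repeated $d_i$ times. Only sets $S$ made of all the copies belonging to a set $\cJ$ of players need to be tested.

For (i), restrict the forms to $\mathcal Z=\{z:(0,z)\in\Lambda\}$. The subspace of $\mathcal Z$ on which $z_i=0$ for all $i\in\cJ$ lies both in $\Lambda$ and in the blocks indexed by $\cJ^c$. Its dimension is thus at most $\sum_{i\notin\cJ}\ell_i\le d_{\cJ^c}+\frac12$, hence at most $d_{\cJ^c}$. So $z\mapsto(z_i)_{i\in\cJ}$ has rank at least $\dim\mathcal Z-d_{\cJ^c}$ on $\mathcal Z$. This is Rado's condition with $m=\dim\mathcal Z$.

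For (ii), let $\cJ\subset\cJ_0$. The projection of $\Lambda$ on the blocks indexed by $\cJ$ is a contraction with squared Hilbert-Schmidt norm $\sum_{i\in\cJ}\ell_i=\sum_{i\in\cJ}d_i^+$. Its rank is therefore at least $d_{\cJ}$. This is Rado's condition with $m=d_{\cJ_0}$.
\end{proof}

On $\R^{2d}$ consider the symmetric form $[(x,y),(x',y')]=x\cdot y'+x'\cdot y$. A subspace is \emph{isotropic} if the form vanishes on it; the graph of an antisymmetric matrix is an example. For $\lambda\in\R^n$ set $j_\lambda(x,y)=(x,\lambda_1y,\dots,\lambda_ny)$.

We shall use the following remark twice. If $\sY$ has rank at least two and $Ru\wedge\sY u=0$ for all $u$, then $R$ is a multiple of $\sY$. To see this, write $Ru=s(u)\sY u$ when $\sY u\ne0$. Considering $u+u'$ shows that $s(u)=s(u')$ whenever $\sY u$ and $\sY u'$ are independent. Hence $s$ is constant on the dense set where it is defined.

\begin{lemma}\label{lem:class}
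Let $\xi=(\Lambda,\eps)\in\cK$ with $\mu(\xi)=0$. Then $k<d$, $\eps=0$ and $\Lambda=j_\lambda\Gamma$. Here $\lambda_1=1$, all $\lambda_i$ are nonzero, and $\Gamma$ is a $d$-dimensional isotropic subspace whose projection on the variable $y$ has rank at least two.

Moreover, for $\theta$ in a nonempty open set $\cT_0\subset\cT$, the matrix $D$ is injective and $\ker\bM(\xi,\theta)$ is a line, spanned by a vector $(a,z)$ with $z_1\neq0$ and all $a_i\ne0$.
\end{lemma}

\begin{proof}
We work on the dense open set of $\theta$ where $D$ and $\bM$ have maximal rank and Lemma \ref{lem:rado} applies. A row vector $(w,-a')\T$ annihilates $\bM$ if and only if the vector $p=(p_0,\dots,p_n):=\Theta\T w\in\Lambda^\perp$ satisfies
\begin{equation}\label{eq:left}
p_i=D_ia_i'\quad(1\le i\le n),\qquad D\T p_0=N\T(\eps_ia_i')_i .
\end{equation}
We call $(p,a')$ a left null vector. Let $(p,a')$ and $(a,z)$ be nonzero left and right null vectors. By Lemma \ref{lem:rado}(i), $a\ne0$.

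Apply \eqref{eq:rank} to symmetric variations $\dot N$ of $N$. Since $\dot Na$ ranges over $\R^k$, we get $\eps_ia'_i=0$ for all $i$. Variations of $D_i$ give $p_0\cdot\dot D_ia_i=z_i\cdot\dot D_ia_i'$. With \eqref{eq:left}, this yields
\begin{equation}\label{eq:null}
\eps_ia_i'=0,\qquad p_0a_i\T=z_i(a_i')\T,\qquad D\T p_0=0 .
\end{equation}
If $p_0=0$, then $\sum_{i\in\cJ_0}a_i'\cdot D_i\T y_i=0$ for all $(x,y)\in\Lambda$. Lemma \ref{lem:rado}(ii) then gives $a'=0$ and $p=0$, which is excluded. So $p_0\ne0$. As $D$ has maximal rank and $D\T p_0=0$, we have $k<d$ and $D$ is injective.

For each $i$ with $a_i\ne0$, \eqref{eq:null} shows that $z_i$ is a nonzero multiple of $p_0$, that $a_i'\neq0$, and that $\eps_i=0$. Keeping $(a,z)$ fixed, we see that $(p,a')\mapsto p_0$ embeds the left kernel in a line. Thus $\bM$ has corank one.

Choose locally a smooth generator $(a,z)$ of the kernel. Near a point where $\cJ=\{i:a_i\ne0\}$ is maximal, this set is constant. Let $\cT_0$ be such a neighborhood. Fix $N$ and $i_0\in\cJ$, and consider the map
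\[
D\longmapsto\R\,(Da,z)
\]
into the projective space of $\Lambda$, which has dimension $d-1$. Suppose that its differential vanishes in the direction $\dot D$. After rescaling the generator, $\dot z=0$ and $\dot Da+D\dot a=0$, where $\dot a_i=0$ for $i\notin\cJ$. Since $D\T z_{i_0}=0$ identically, it follows that
\[
\dot D\T z_{i_0}=0,\qquad \dot Da\in\sum_{i\in\cJ}\ran D_i .
\]
The first condition has codimension $k$. Subject to it, $\dot Da$ ranges over the hyperplane $z_{i_0}^\perp$, so the second has further codimension $d-1-d_{\cJ}$. The differential therefore has rank at least $d-1+k-d_{\cJ}$. This forces $d_{\cJ}=k$, and the map is a submersion. In particular all $a_i$ are nonzero and $\eps=0$.

Consequently, on a nonempty open subset of $\Lambda$, the components $z_i$ are nonzero, parallel to one another, and orthogonal to $x$. For a frame of $\Lambda$, the polynomial identities $\sY_iu\wedge\sY_1u=0$ and $\sX u\cdot\sY_1u=0$ then hold for all $u$. The range of $\sY_1$ meets $\ker D\T$ nontrivially for an open set of $D$, so it has dimension at least two. By the remark above, $\sY_i=\lambda_i\sY_1$ with $\lambda_i\ne0$. Take $\Gamma=\{(\sX u,\sY_1u):u\in\R^d\}$.
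\end{proof}

\subsubsection{Step 3: estimate the Riccati field}

Let $G$ be the vector field of \eqref{eq:ric} for the weighted coefficients, multiplied by $f$:
\[
G=\Big(f\bA-\bB\,\adj(\bM)\begin{pmatrix}\Theta\bC\\ \bE\end{pmatrix}\Big)\Big|_\Lambda\mod\Lambda .
\]
We view it as a field on $\Gr\times\R^n$ with no component along $\eps$. For a smooth local choice of $\Theta$, it is smooth in $\xi$ and in the values of the coefficients, even where $f=0$. The field $G/f$ may be unbounded near the points found in Step 2. The next lemma controls its effect on a suitable squared distance.

\begin{lemma}\label{lem:chart}
Let the values of the coefficients range over a bounded set. Every $\xi_*\in\cK$ is the origin of a smooth chart of $\Gr\times\R^n$ with the following property. On some closed ball $\{|\xi|\le2\varrho\}$ of the chart, we have $\mu(\xi)>0$ whenever $\eps\ne0$, and the function $\psi(\xi)=|\xi|^2$ satisfies
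\begin{equation}\label{eq:psi}
|d\psi(G)|\le c_1\,\mu(\xi)
\end{equation}
for a constant $c_1>0$.
\end{lemma}

\begin{proof}
If $\mu(\xi_*)>0$, any chart will do. Otherwise $\xi_*=(j_{\lambda^*}\Gamma,0)$ as in Lemma \ref{lem:class}. Let $(\sX_*,\sY_*)$ be an orthonormal frame of $\Gamma$, so that
\[
\sX_*\T\sX_*+\sY_*\T\sY_*=\Id,\qquad \sX_*\T\sY_*+\sY_*\T\sX_*=0 .
\]
Then $(\sY_*,\sX_*)$ is a frame of the Euclidean orthogonal complement of $\Gamma$. Each subspace close to $j_{\lambda^*}\Gamma$ has a unique frame of the form
\[
\sX=\sX_*+\sY_*H,\qquad \sY_1=\sY_*+\sX_*H,\qquad
\sY_i=\lambda_i\sY_1+R_i\ \text{ with }\tr(\sY_*\T R_i)=0\quad(i\ge2).
\]
We keep $\lambda_1=1$. Let $H^s$ and $H^a$ be the symmetric and antisymmetric parts of $H$. Our chart is $\xi=(\tau,\nu)$, where
\[
\tau=\big(H^a,(\lambda_i-\lambda_i^*)_{i\ge2}\big),\qquad \nu=\big(H^s,(R_i)_{i\ge2},\eps\big).
\]
We restrict it to a ball on which no $\lambda_i$ vanishes. Direct computation gives
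\begin{equation}\label{eq:pair}
\sX\T\sY_1+\sY_1\T\sX=2H^s,\qquad [(\sY_*u',\sX_*u'),(\sX u,\sY_1u)]=u'\cdot u .
\end{equation}
So when $\nu=0$ we have $\Lambda=j_\lambda\Gamma_H$, where $\Gamma_H=\{(\sX u,\sY_1u)\}$ is isotropic. We prove three claims.

\medskip
\emph{Claim 1: $f=0$ when $\nu=0$.} By continuity we may take $D$ injective. By \eqref{eq:M}, the kernel of $\bM$ consists of the vectors
\begin{equation}\label{eq:right}
(a,(\lambda_iy)_i)\quad\text{with}\quad (Da,y)\in\Gamma_H,\quad D\T y=0 .
\end{equation}
It is isomorphic to the intersection of the two $d$-dimensional isotropic subspaces $\Gamma_H$ and $\ran D\times\ker D\T$. Any such subspace has an equation $x-y=O(x+y)$, where $O$ is orthogonal and depends continuously on the subspace. The intersection of two of them has the dimension of the fixed space of $O\T O'$, whose parity is determined by $\det(O\T O')$. The antisymmetric matrices $H$ and the $k$-planes $\ran D$ form connected sets, so this parity is constant. By Lemma \ref{lem:class} it is odd, and the claim follows.

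\medskip
\emph{Claim 2: the $\tau$-component of $G$ vanishes when $\nu=0$.} Again take $D$ injective. If $\bM$ has corank at least two, then $G=0$. Otherwise let \eqref{eq:right} span the kernel, and put
\begin{equation}\label{eq:left2}
a_i'=a_i/\lambda_i,\qquad p=(y,(D_ia_i/\lambda_i)_i).
\end{equation}
For $v\in\Gamma_H$ we have $p\cdot j_\lambda v=[(Da,y),v]=0$. By \eqref{eq:left}, $(p,a')$ spans the left kernel. The matrix $\adj\bM$ is a nonzero multiple of the product of the right and left null vectors.

Set $e=(Ba,-C\T y)\in\R^{2d}$. Since $\eps=0$, the terms containing $Q^i$ and $I^i$ disappear from \eqref{eq:blocks}. For $v=(x',y')\in\Gamma_H$ we obtain
\[
\bB(a,(\lambda_iy)_i)=j_\lambda e,\qquad
p\cdot\bC j_\lambda v-a'\cdot\bE j_\lambda v=y\cdot Cx'-Ba\cdot y'=-[e,v].
\]
So $G$ is a multiple of the map $j_\lambda v\mapsto[e,v]\,j_\lambda e \bmod\Lambda$. Write $e=(\sY_*u',\sX_*u')$ modulo $\Gamma_H$. By \eqref{eq:pair}, this map is the tangent vector $\dot H=u'(u')\T$, $\dot\lambda=0$, $\dot R=0$. As $\dot H$ is symmetric, the claim follows.

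\medskip
\emph{Claim 3: the linear map $\partial_\nu f(\xi_*,\cdot)$, with values in the polynomials on $\cT$, is injective.} Let $(S,R,\dot\eps)$ be in its kernel. For $\theta\in\cT_0$, use the null vectors \eqref{eq:right} and \eqref{eq:left2} at $\xi_*$, and write $(Da,y)=(\sX_*u,\sY_*u)$. We have $\dot f=\tr(\adj(\bM)\dot\bM)$. The restriction of $\dot\Theta$ to $\Lambda$ is obtained by differentiating the identity $\Theta(\sX u,\sY_1u,\dots,\sY_nu)=0$. The equation $\dot f=0$ thus becomes
\[
p\cdot\big(\sY_*Su,(\lambda_i^*\sX_*Su+R_iu)_i\big)+\sum_i\dot\eps_i\,a_i'\cdot(Na)_i=0,
\]
with $R_1=0$. Equivalently,
\begin{equation}\label{eq:lin}
u\T Su+\sum_{i\ge2}\frac{D_ia_i\cdot R_iu}{\lambda_i^*}+\sum_i\frac{\dot\eps_i}{\lambda_i^*}\,a_i\cdot(Na)_i=0 .
\end{equation}
The null vectors do not depend on $N$, and $a_i\ne0$. Varying $N_{ii}$ gives $\dot\eps_i=0$.

Now fix $(D^0,N)\in\cT_0$, with associated vectors $a$ and $u^0$. Take $u$ close to $u^0$ and put $y=\sY_*u\neq0$. For $i\ge2$, take any $x_i\in y^\perp$ close to $D^0_ia_i$, and put $x_1=\sX_*u-\sum_{i\ge2}x_i\in y^\perp$. Define $D_i$ by $D_ia_i=x_i$ and, on $a_i^\perp$, as $D_i^0$ followed by the projection on $y^\perp$. Then $D$ is close to $D^0$, $Da=\sX_*u$ and $D\T y=0$. So \eqref{eq:lin} gives
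\[
u\T Su+\sum_{i\ge2}x_i\cdot R_iu/\lambda_i^*=0 .
\]
The $x_i$, $i\geq2$, vary independently in nonempty open subsets of $y^\perp$. Hence $R_iu\wedge\sY_*u=0$ and $u\T Su=0$, first for $u$ near $u^0$ and then for all $u$. Therefore $S=0$, and $R_i$ is a multiple of $\sY_*$ because $\sY_*$ has rank at least two. The trace condition gives $R_i=0$, which proves the claim.

\medskip
By Claims 1 and 3, $\mu(\xi)\ge c|\nu|$ on a small ball, with $c>0$. In particular $\mu>0$ there when $\eps\neq0$. By Claim 2, the components of $G$ satisfy $G^\tau=O(|\nu|)$ and $G^\nu=O(1)$. Thus $d\psi(G)=2\tau\cdot G^\tau+2\nu\cdot G^\nu=O(|\nu|)$, which gives \eqref{eq:psi}.
\end{proof}

\subsubsection{Step 4: steer the solution down to time zero}

Fix a game in $\cG$ and $\delta>0$, and write $\theta_t=(D_t,N_t)$. The elements of $\cT$ of norm less than $\delta$ whose second component has positive definite diagonal blocks form a nonempty open set. Choose in it finitely many \emph{offsets} $\vartheta_1,\dots,\vartheta_m$ such that no nonzero polynomial of degree at most $nd+k$ vanishes at all of them. Every translate of this family has the same property. By compactness, for $\theta$ in any given bounded set there is $c_0>0$ with
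\begin{equation}\label{eq:offset}
\max_l|f(\xi,\theta+\vartheta_l)|\ge c_0\,\mu(\xi)\qquad\text{for all }\xi .
\end{equation}
To add an offset $(D',N')$ to the game, we add $D'$ to $D$. We also add, to both $N^i$ and $\hat N^i$, the symmetric matrix which has the same $i$th block row as $N'$ and vanishes outside the $i$th block row and column. This preserves (H1)--(H2).

\begin{lemma}\label{lem:step}
There is $h>0$ with the following property. Let $t_0\in(0,T]$, and let $\Lambda\in\Gr$ satisfy $\mu(\Lambda,\mathbf1)>0$. Then there is a measurable choice $l(t)$ such that \eqref{eq:ric}, with $\theta_t$ replaced by $\theta_t+\vartheta_{l(t)}$, has a regular solution on $[(t_0-h)^+,t_0]$ with $\Lambda_{t_0}=\Lambda$.
\end{lemma}

\begin{proof}
Cover $\cK$ by finitely many balls $\{|\xi|<\varrho\}$ given by Lemma \ref{lem:chart}, and let $h$ be the smallest of the corresponding numbers $c_0\varrho^2/c_1$. By Lemma \ref{lem:balance}, there is $\eps\in(0,1]^n$ such that $\xi_{t_0}=(\eps\Lambda,\eps)$ lies in one of these balls. It suffices to solve the weighted equation $\dot\xi=G/f$ backward from $\xi_{t_0}$.

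Let $\mathcal S$ be the compact part of $\{|\xi|\le2\varrho\}$ where the weight equals this $\eps$. On $\mathcal S$ we have $\mu\ge\mu_0>0$. By uniform continuity there is $\varrho'>0$ such that, for $\xi,\xi'\in\mathcal S$ with $|\xi-\xi'|\le\varrho'$ and all $t,l$,
\begin{equation}\label{eq:hold}
|f(\xi',\theta_t+\vartheta_l)|\ge c_0\mu(\xi')\quad\Longrightarrow\quad
|f(\xi,\theta_t+\vartheta_l)|\ge\tfrac12c_0\mu(\xi).
\end{equation}
When the second inequality holds, the speed $|G/f|$ is at most $2\sup|G|/(c_0\mu_0)$. Choose a finite time grid so fine that the displacement at this speed over one cell is less than $\varrho'$.

Suppose that the solution has reached $\xi'$ at the right end of a cell. On this cell, let $l(t)$ be the first index maximizing $|f(\xi',\theta_t+\vartheta_l)|$. By \eqref{eq:offset} and \eqref{eq:hold}, the field is measurable in time, bounded and Lipschitz on the part of $\mathcal S$ within distance $\varrho'$ of $\xi'$. The solution therefore continues across the cell, with $|f|\ge c_0\mu/2$, unless it reaches $\{|\xi|=2\varrho\}$. But \eqref{eq:psi} gives $|\frac{d}{dt}\psi(\xi_t)|\le2c_1/c_0$. Hence $\psi(\xi_t)\le3\varrho^2$ for $t\ge t_0-h$, and this boundary is not reached. The solution is regular because $|f|\ge c_0\mu_0/2$.
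\end{proof}

The grid and the bound on $\bM^{-1}$ depend on $\eps$, but $h$ does not. We have $\mu(\gr P,\mathbf1)>0$, as one sees by taking $D=0$ and $N=\Id$. Along a regular solution, $\mu(\Lambda_t,\mathbf1)$ is bounded away from zero, endpoints included. So Lemma \ref{lem:step} can be applied $\lceil T/h\rceil$ times in succession, starting from $T$. This produces a game in $\cG$ which satisfies (R1) and lies at distance $O(\delta)$ from the given one.

\subsubsection{Step 5: adjust the initial time and the means}

Starting from a game satisfying (R1), we make three further perturbations, each as small as we wish.

\begin{itemize}
\item[(i)] \emph{Making $\Lambda_0$ a graph.} There is a tube of fixed radius around the path $\Lambda_t$ in which $\bM_t^{-1}$ is bounded, and $\bM$ does not involve $B$. Divide $[0,T]$ into finitely many short intervals. If they are short enough, the following holds on each of them. When $B$ is replaced by $sB$, $s\in[0,1]$, a solution started at the right end in the tube of half the radius stays in the full tube. Its value at the left end is real analytic in $s$. Indeed, in an affine chart of $\Gr$ the field is polynomial in $s$ and rational in the coordinates, with bounded coefficients and a denominator bounded away from zero.

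For $s=0$, the first component of the linear flow solves $\dot x=Ax$, so graphs are carried to graphs. By analyticity, a given graph is carried to a graph for all but finitely many $s\in[0,1]$. Going backward from $\gr P$, choose such a value of $s$ on each interval. If all the values are close enough to $1$, Gronwall's lemma keeps the whole solution in the smaller tube. Then (R1) still holds and $\Lambda_0$ is a graph.

\item[(ii)] \emph{Obtaining (R2).} We have $\det\hat\bM_t=f((\Lambda_t,\mathbf1),(\hat D_t,\hat N_t))$, and $\mu(\Lambda_t,\mathbf1)$ is bounded away from zero. Freeze $\Lambda_t$ on a fine grid, and add to $(\hat D_t,\hat N_t)$ alone the first offset which attains the maximum in \eqref{eq:offset}. By uniform continuity, $|\det\hat\bM_t|$ is then bounded away from zero. This preserves (H2) and does not affect $\Lambda_t$.

\item[(iii)] \emph{Making $\hat\Lambda_0$ a graph.} Let $(\Psi_0,\dots,\Psi_n)$ be the first block row of the flow of $\hat\bA+\hat\bB\hat K$ from $T$ to $0$. It has rank $d$ and does not depend on $\hat P$. We need $\Psi_0+\sum_i\Psi_i\hat P^i$ to be invertible. Suppose that it is singular for all symmetric $\hat P^i$, and take nonzero left and right null vectors $w,v$ at a point of maximal rank. By \eqref{eq:rank}, $w\T\Psi_iSv=0$ for every symmetric $S$ and $i\ge1$. Hence $w\T\Psi_i=0$ for $i\ge1$, and then $w\T\Psi_0=0$, a contradiction. The determinant is therefore a nonzero polynomial in $\hat P$. We can make it nonzero by adding small positive definite matrices to the $\hat P^i$.
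\end{itemize}
The resulting game belongs to $\cO$.

\subsubsection{Step 6: check the stability}

Take a game in $\cO$. For all nearby coefficients, $\bM^{-1}$ and $\hat\bM^{-1}$ are uniformly bounded in a fixed tube around $\Lambda_t$. In this tube, the field of \eqref{eq:ric} and the matrix $\hat K$ are Lipschitz in the subspace and in the values of the coefficients. By Gronwall's lemma, the perturbed solution exists on $[0,T]$, and the perturbed $\Lambda_t$ and $\hat\Lambda_t$ are uniformly close to the original ones. Being a graph is an open condition, so $\cO$ is open.

Together with Lemma \ref{lem:verif}, the six steps prove our main result.

\begin{theorem}\label{thm:main}
Let $T>0$ and $n,d,d_1,\dots,d_n\geq1$ be arbitrary. Let $\cG$ be the set of games satisfying \textbf{(H1)}--\textbf{(H2)}, with the uniform norm.
\begin{itemize}
\item[(a)] The set $\cO$ of Definition \ref{def:O} is open and dense in $\cG$. It contains every game satisfying the Riccati hypothesis \emph{(MP)}.
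\item[(b)] For every game in $\cO$ and all square-integrable data, there is exactly one open-loop Nash equilibrium. It is given by \eqref{eq:eta}--\eqref{eq:fb} and is a bounded linear function of the data.
\end{itemize}
\end{theorem}

\begin{remark}
The construction leaves $A,C,Q^i,I^i$ and their versions with hats unchanged. On each cell of a finite grid, the offsets depend only on the current values of the coefficients. A game with piecewise constant coefficients is therefore a uniform limit of games in $\cO$ with piecewise constant coefficients.
\end{remark}

\section{An extension: several Brownian motions}\label{sec:ext}

Suppose now that \eqref{eq:state} contains $\kappa$ diffusion terms of the same form, driven by independent Brownian motions which generate the filtration together with $\mathcal F_0$. Stack their coefficients, so that $C\in\R^{\kappa d\times d}$, $D\in\R^{\kappa d\times k}$ and $\gamma,Z^i\in\R^{\kappa d}$, and likewise with hats. The formulas \eqref{eq:blocks} are unchanged. Wherever $\Theta$ acts on a diffusion term, as in $\Theta\bC$, $\Theta\bD$ or $\Theta\mathsf g$, replace it by the direct sum $\Theta^{\oplus\kappa}$ of $\kappa$ copies. This defines $\cO$.

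\begin{theorem}
Theorem \ref{thm:main} holds for every finite number $\kappa\geq1$ of Brownian motions.
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:verif} is unchanged. The new matrix $\bM$ at $(\Lambda,\eps)$ is the matrix \eqref{eq:M} in dimension $\kappa d$, evaluated at $(\Lambda^{\oplus\kappa},\eps)$. Let $\cK$ be the compact set of $(\Lambda,\eps)$ for which the latter pair is balanced. Since $(\eps\Lambda)^{\oplus\kappa}=\eps\Lambda^{\oplus\kappa}$, Lemma \ref{lem:balance} still holds.

At a point of $\cK$ where $\mu=0$, apply Lemma \ref{lem:class} to $\Lambda^{\oplus\kappa}$ and restrict to one summand. This gives $\eps=0$ and $\Lambda=j_\lambda\Gamma$, with $\Gamma$ isotropic and $\sY_*\ne0$. The chart of Lemma \ref{lem:chart} is thus defined. It embeds in the chart at $\Lambda^{\oplus\kappa}$ by
\[
(H,\lambda,R,\eps)\longmapsto(H^{\oplus\kappa},\lambda,R^{\oplus\kappa},\eps),
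\]
so Claims 1 and 3 follow by restriction. In Claim 2 the vector $y$ now belongs to $\R^{\kappa d}$. The vector $e=(Ba,-C\T y)$ still belongs to $\R^{2d}$, and the same computation applies. Hence Lemma \ref{lem:chart} holds. Steps 4 to 6 do not involve the number of Brownian motions.
\end{proof}

\section{Examples}\label{sec:ex}

Throughout this section there are two players with scalar controls and one Brownian motion, and $j$ denotes the opponent of $i$. Consider first the game in $\R^2$
\begin{equation}\label{eq:toy}
dX^i=\alpha_i\,dt+\big(\tfrac12+\sigma_t\alpha_i\big)dW,\qquad
J^i=\E\Big[\int_0^T\alpha_i^2\,dt+(X^i_T-2X^j_T)^2\Big],
\end{equation}
where $\sigma$ is deterministic and bounded. It satisfies (H1)--(H2).

\begin{prop}
If $\sigma=0$ and $T\ge1$, the game \eqref{eq:toy} has no Nash equilibrium. For every $T>0$ and $\delta\in(0,1]$, there is a step function $\sigma$ with values in $\{0,\delta\}$ for which it has exactly one.
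\end{prop}

\begin{proof}
The equilibrium conditions are $\alpha_i=-y_i-\sigma z_i$, where $y_{i,t}=\E[X_T^i-2X_T^j\,|\,\mathcal F_t]$ and $dy_i=z_i\,dW$. They split into a difference and a sum. With $u=\alpha_1-\alpha_2$, the difference is the optimality condition for minimizing $\E[\int_0^Tu^2dt+3(X^1_T-X^2_T)^2]$, so it has a unique solution. For $S=X^1+X^2$ and $m=-y_1-y_2$, the sum reads
\[
dS=(m+\sigma z)\,dt+(1+\sigma m+\sigma^2z)\,dW,\qquad dm=z\,dW,\qquad m_T=S_T .
\]
If $\sigma=0$, conditioning on $\mathcal F_t$ gives $S_t=(1-T+t)m_t$. Hence $(1-T+t)z_t=1$, and $z$ is not square integrable when $T\ge1$.

Now solve $\dot q=q/(q-\sigma^2)$ backward from $q_T=1$, choosing $\sigma$ as follows. Take $\sigma=0$ until $q$ has fallen to $\delta^2/3$, then $\sigma=\delta$ until $q$ has risen to $2\delta^2/3$, and repeat. After the first switch, $\sigma$ is a square wave of period $\delta^2\log2$. Both $q$ and $|q-\sigma^2|$ are at least $\delta^2/3$. With $\eta=S-qm$ and $\phi=1+\sigma m-(q-\sigma^2)z$, the system becomes
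\[
d\eta=\frac{\sigma(1-\phi)}{q-\sigma^2}\,dt+\phi\,dW,\quad\eta_T=0,\qquad
dm=\frac{1+\sigma m-\phi}{q-\sigma^2}\,dW,\quad m_0=\frac{S_0-\eta_0}{q_0}.
\]
These two linear equations are uniquely solvable in turn.
\end{proof}

We end by showing that (MP) is not generic, and that Theorem \ref{thm:main} does not hold within two natural subclasses of $\cG$.

\begin{prop}\label{prop:limits}
\begin{itemize}
\item[(i)] For $d=2$ and $T=2$, the hypothesis \emph{(MP)} fails on a nonempty open subset of $\cO$.
\item[(ii)] For $d=2$ and $T=2$, among the games with $C=D=\hat C=\hat D=0$, there is a nonempty relatively open set in which each game has no equilibrium for some data.
\item[(iii)] For $d=1$ and $T=1$, among the games with continuous coefficients, there is a nonempty relatively open set in which each game has, for some data, either no equilibrium or several.
\end{itemize}
\end{prop}

\begin{proof}
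(i) In \eqref{eq:toy}, take $\sigma=0$ and replace the terminal cost by $(\bar X^i_T-2\bar X^j_T)^2$. Then $\Lambda_t=\gr0$, and (R1)--(R2) hold. Transport the frame $(\Id,\hat P^1,\hat P^2)$ backward from $T$. Its first block has determinant $(1-(T-t))(1+3(T-t))$, which equals $1$ at $t=2$ and $-7$ at $t=0$. The game is thus in $\cO$. By Step 6, nearby games are in $\cO$ and have the same change of sign, so some $\hat\Lambda_t$ is not a graph.

\smallskip
(ii) Take a game of this subclass close to \eqref{eq:toy} with $\sigma=0$. On graphs, $\bM$ is invertible and $\bA+\bB K$ does not depend on $\Lambda$. The frame starting from $(\Id,P^1,P^2)$ therefore solves a linear ODE, and $\det\sX_t$ changes sign as in (i). Let $s\in(0,T)$ be its last zero. On $(s,T]$ we have $\Lambda_t=\gr\Pi_t$. For a unit vector $u\in\ker\sX_s$ we have $|\sX_tu|=O(t-s)$ and $(\sY_{i,s}u)_i\ne0$. Hence $|\Pi_t|\ge c/(t-s)$ near $s$, and $\int_s^T|\Pi_te|^2dt=\infty$ for some $e\in\R^2$.

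Take $\gamma\equiv e$ and all other data zero. If an equilibrium existed, the first part of the proof of Lemma \ref{lem:verif} would give $\eta=\phi=0$ on every $[t,T]$ with $t>s$. By \eqref{eq:phi}, $Z=\Pi e$ on $(s,T]$, which is not square integrable.

\smallskip
(iii) Start from $dX=(\alpha_1+\alpha_2)(dt+dW)$ and $J^i=\E[\int_0^1(\alpha_i-2\alpha_j)^2dt+X_1^2/4]$. With $p=\Pi^1+\Pi^2$, we have $\det\cN=-3(1-p)$, and \eqref{eq:Pi} reads $-\dot\Pi=p\Pi/(1-p)$. For a nearby game with continuous coefficients, it reads $-\dot\Pi=g(t,\Pi)/g_0(t,\Pi)$ with $g_0=-\det\cN/3$. The functions $g$ and $g_0$ are continuous, and uniformly close on bounded sets to $p\Pi$ and $1-p$.

Extend the coefficients by constants outside $[0,1]$, and solve $d\Pi/d\tau=g$, $dt/d\tau=-g_0$ from $(\Pi,t)=(P,1)$. For the reference game, $p=1/(2-\tau)$, so $g_0$ changes sign at $\tau=1$, where $t=\log2$. For the nearby game, Peano's theorem and Gronwall's lemma give a solution close to this one on $[0,3/2]$. Stop it at the first zero of $g_0$. We obtain $s\in(0,1)$ and a solution $\Pi$ of \eqref{eq:Pi} on $(s,1]$, continuous on $[s,1]$, with $\cN_se=0$ for some unit vector $e$.

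Take zero data, and let $\mathcal M\alpha$ be the right-hand side of \eqref{eq:foc}. This defines a bounded operator on $L^2_{\mathbb F}$. Let $\alpha^\delta$ be zero before $s$, equal to $\delta^{-1/2}\operatorname{sign}(W_s)\,e$ on $[s,s+\delta]$, and given afterwards by the first component of $K(X,\Pi X)$. The state and the control are centered. On $(s+\delta,1]$ we have $Y=\Pi X$ and $\mathcal M\alpha^\delta=0$. As $\delta\to0$, continuity of $D$ and $\Pi$ gives
\[
Y_{s+\delta}=\int_0^{s+\delta}\Pi_sD_s\alpha^\delta_t\,dW_t+o(1)\quad\text{in }L^2,
\qquad\text{while}\quad\int_0^{s+\delta}|\alpha_t^\delta|\,dt=\sqrt\delta .
\]
By the standard SDE and BSDE estimates, $X$, $Y$ and $Z-\Pi_sD_s\alpha^\delta$ tend to zero in $L^2(\Omega\times[0,s+\delta])$. On this interval, therefore, $\mathcal M\alpha^\delta=\cN_s\alpha^\delta+o(1)=o(1)$. Since $\|\alpha^\delta\|\ge1$, the open mapping theorem shows that $\mathcal M$ is not bijective. When $\mathsf l$ is the only nonzero datum, the equilibria are the solutions of $\mathcal M\alpha=-\mathsf l$, and the assertion follows.
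\end{proof}

\end{document}
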